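# Synfire rings as maximizers of stochastic interaction in recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic interaction is the divergence of a Markov chain from the chains whose units evolve independently. Ay and Wennekers proved that its local maximizers in the full space of Markov chains are almost deterministic, and they left the case of neural networks open. We study stationary networks of $N$ binary logistic units with parallel update, free thresholds, and incoming weight vectors of Euclidean norm at most $g$. The independent units used for comparison have memory $k$, where $k=1$ gives the original measure. Suppose that $N=(k+1)n$ for an integer $n\ge 3$, and that $g\sqrt n\ge C_0\ln N$ for an absolute constant $C_0$. We prove that the global maximizers are then exactly the *synfire rings*: up to a renaming of the states of single units, they consist of $k+1$ pools of $n$ units, each pool projecting uniformly onto the next. The proof rests on an entropy inequality that also gives a capacity bound. A threshold network with arbitrary weights has at most $2^{N/\kappa^2}$ states on periodic orbits of normalized margin at least $\kappa$. This bound is attained whenever $\kappa^2$ is an integer dividing $N$.

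## 1 Introduction

An optimization principle for neural systems is most informative when it predicts how neurons should be connected. Linsker's infomax principle [14] does this for layered networks. For recurrent systems, Ay [2] introduced *stochastic interaction*, the Kullback-Leibler divergence of a Markov chain from the family of chains with non-interacting units. If $X$ and $X'$ are consecutive states of $N$ units, it equals

$$I=\sum_{i=1}^N H(X_i'\mid X_i)-H(X'\mid X). \tag{1}$$

A system has large interaction if no unit can be predicted from its own state, although the system as a whole can.

Ay and Wennekers [3] studied the maximization of (1), later called *temporal infomax* [21]. They let the initial distribution and the transition kernel vary freely and independently, and proved that $H(X'\mid X)\le\ln(N+1)$ at every local maximizer with binary units. For stationary chains with fewer than ten units, their simulations produced almost deterministic cycles. They regarded this as a first step towards recurrent neural networks, in which they expected the same properties to appear. The network problem is of a different kind. Its kernels form a curved family with about $N^2$ parameters, so the convexity argument of [3] does not apply. Moreover, the distribution of $X$ is the stationary law of a generally irreversible chain, for which no usable formula is available.

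In this paper we solve the global optimization problem for logistic networks in which the incoming weights of each unit have bounded Euclidean norm, the normalization familiar from Oja [17]. We assume that $N$ is even, that $N\ge6$, and that the bound is at least a constant times $(\ln N)/\sqrt N$. No architecture or symmetry is prescribed. The maximizers turn out to consist of two equal cell assemblies that drive each other. More generally, let each unit in (1) be predicted from its last $k$ states. Under corresponding assumptions, the maximizers are closed chains of $k+1$ equal assemblies. This is the wiring of the *synfire chains* that Abeles [1] proposed to explain precise firing patterns in the cortex. Thus the principle determines the number and size of the assemblies and, up to signs and relabelling, every weight and threshold.

The closest earlier work is the following. Wennekers and Ay [21] extended [3] to chains with clamped input units and tested a temporal learning rule numerically. For a related objective, the mutual information of consecutive states, Tanaka, Kaneko and Aoyagi [20] observed assembly-like and synfire-like activity in simulations, and Metzner et al. [15] optimized small networks numerically. Chains also develop in models of spike-timing-dependent plasticity [5], and feedforward structure is favourable for memory in linear networks [7]. We know of no earlier exact determination of the maximizers of (1) among norm-bounded recurrent networks.

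Our main tool is an upper bound on the entropy of a stationary network in terms of the margins of its units. It combines the relation between information and estimation error of Guo, Shamai and Verdú [9] with a concavity theorem of Payaró and Palomar [18]. It also bounds the number of robust periodic states of any threshold network.

Section 2 fixes the model, and Section 3 states the results. Section 4 describes the dynamics of the maximizers and compares it with the simulations in [3]. Section 5 discusses the scope of the results. The proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Recurrent Networks as Markov Chains

Let $V=\{1,\dots,N\}$ and $\Omega=\{-1,1\}^V$. A *network* is a pair $(W,b)$ of a real $N\times N$ matrix with rows $w_i$ and a vector $b\in\mathbb R^N$. Its *fields* and its transition kernel are

$$\theta_i(x):=w_i\cdot x+b_i,\qquad K(y\mid x):=\prod_{i\in V}\frac{1}{1+e^{-2y_i\theta_i(x)}} .$$

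For $g>0$, let $\mathcal N_g$ be the set of networks with $|w_i|\le g$ for all $i$, where $|\cdot|$ is the Euclidean norm. Self-connections are allowed, and $b$ is unrestricted.

Since $K$ is positive, it has a unique stationary distribution $p$. We write $X(t)$ for the stationary chain and abbreviate $X:=X(0)$, $X':=X(1)$. A unit with field $\theta$ has entropy

$$h(\theta):=\ln(2\cosh\theta)-\theta\tanh\theta=\ln(1+e^{-2\theta})+\frac{2\theta}{1+e^{2\theta}} .$$

This function is even, $h'(\theta)=-\theta/\cosh^2\theta$, and

$$\tfrac12e^{-2\theta}\le\frac1{1+e^{2\theta}}\le h(\theta)\le(1+2\theta)e^{-2\theta},\qquad\theta\ge0. \tag{2}$$

The *state entropy* is $H(p)$, and the *kernel entropy* is

$$H(p,K):=H(X'\mid X)=\sum_i\mathbb E\,h(\theta_i(X)).$$

### 2.2 Stochastic Interaction with Memory

For $k\ge1$ we put $L:=k+1$ and

$$I_k(W,b):=\sum_{i\in V}H\big(X_i(k)\mid X_i(0),\dots,X_i(k-1)\big)-H(p,K).$$

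Thus $I_1$ is (1), and $I_k$ is (1) for the chain in which each unit records its last $k$ states. The distance from the upper bound $N\ln2$ is the *deficit*

$$\Delta:=N\ln2-I_k=M+H(p,K),$$

where

$$M:=\sum_i\Big(\ln2-H\big(X_i(k)\mid X_i(0),\dots,X_i(k-1)\big)\Big)\ge0 .$$

Let $q_i$ be the law of the word $(X_i(0),\dots,X_i(k))$. The chain rule and stationarity give

$$L(\ln2-M)\le H(q_i)\le H(p)+kH(p,K).$$

Together with Pinsker's inequality, this yields

$$\|q_i-\mathrm{uniform}\|_1\le\sqrt{2LM},\qquad H(p)\ge L\ln2-L\Delta. \tag{3}$$

## 3 Strongly Interacting Networks

DEFINITION 3.1. *Let $N=Ln$. A network is a* synfire ring *with $L$ pools and norm $g$ if $b=0$ and there are a partition of $V$ into sets $P_a$, $a\in\mathbb Z/L\mathbb Z$, of size $n$, and signs $\sigma_i,\chi_a\in\{-1,1\}$, such that*

$$w_{ij}=\begin{cases}\chi_a\sigma_i\sigma_j\,g/\sqrt n,& j\in P_a,\ i\in P_{a+1}\text{ for some }a,\\ 0,&\text{otherwise.}\end{cases}$$

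The signs $\sigma_i$ cannot be avoided, because renaming the two states of a unit changes neither $I_k$ nor the norms. Up to such renamings and permutations of the units there are two rings. In the first, all projections are excitatory. In the second, exactly one pool is inhibitory.

The following theorem is our main result.

THEOREM 3.2. *There is an absolute constant $C_0$ with the following property. Let $k\ge1$ and $n\ge3$ be integers, let $N=(k+1)n$, and suppose that*

$$\gamma:=g\sqrt n\ \ge\ C_0\ln N. \tag{4}$$

*Then a network maximizes $I_k$ on $\mathcal N_g$ if and only if it is a synfire ring with $k+1$ pools and norm $g$. The maximum is $N\ln2-\Delta^*$, where*

$$\Delta^*=N\,\frac{\sum_{j=0}^n\binom nj\cosh^n(\gamma_j)\,h(\gamma_j)}{\sum_{j=0}^n\binom nj\cosh^n(\gamma_j)},\qquad\gamma_j:=\gamma\Big(1-\frac{2j}n\Big). \tag{5}$$

The constant $C_0$ does not depend on $k$. For fixed $g$, condition (4) therefore allows memories up to order $N/\ln^2N$. For fixed $k$, it allows $g$ to be of order $(\ln N)/\sqrt N$.

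COROLLARY 3.3. *Under the assumptions of Theorem 3.2, every maximizer satisfies*

$$\left|\frac{H(p,K)}{N\,h(\gamma)}-1\right|\le e^{-c_0\gamma},\qquad\big|H(p)-(k+1)\ln2\big|\le e^{-c_0\gamma},$$

*where $c_0>0$ is an absolute constant.*

For fixed $g$ and $k$, the kernel entropy of the entire network thus tends to zero like $\exp(-(2+o(1))g\sqrt{N/(k+1)})$. For these maximizers, this confirms the determinism expected in [3].

Theorem 3.2 expresses a conflict between two demands. By (3), unpredictable units require at least about $k+1$ bits of state entropy. Determinism requires large fields. The next result says how many bits are compatible with large fields. It needs none of the assumptions of Theorem 3.2.

THEOREM 3.4. *Consider a network with non-zero rows $w_i$, its threshold dynamics $f(x):=(\operatorname{sgn}\theta_i(x))_{i\in V}$, and numbers $\kappa_i>0$. Let $\mathcal C\subset\Omega$ be a union of periodic orbits of $f$ such that $|\theta_i(x)|\ge\kappa_i|w_i|$ for all $x\in\mathcal C$ and $i\in V$. Then*

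$$\log_2|\mathcal C|\ \le\ \sum_{i\in V}\frac1{\kappa_i^2}. \tag{6}$$

For a common margin $\kappa$ this reads $|\mathcal C|\le2^{N/\kappa^2}$. Rings with pools of size $\kappa^2$ attain equality, see Section 4.2. Gardner's theory [8] concerns the number of *random* patterns that can be stored with a given margin, and structured patterns can be stored robustly in far larger numbers [10]. The bound (6) holds for all weights and all patterns, and for cycles as well as fixed points.

Noisy networks obey a corresponding trade-off between the two entropies.

THEOREM 3.5. *Consider any network in $\mathcal N_g$, and put $\eta:=H(p,K)/N$. For every $0<\delta<1$,*

$$\frac{H(p)}N\ \le\ \frac{4g^2\ln2}{(1-\delta)^2\ln^2(1/\eta)}+12\,\eta^{\delta}\ln(1/\eta)+\eta. \tag{7}$$

*Hence, for fixed $g$ and $\eta\to0$, one has $H(p)/N\le(4\ln2+o(1))\,g^2/\ln^2(1/\eta)$, uniformly in $N$. The constant $4\ln2$ cannot be lowered.*

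If $k+1$ does not divide $N$, we do not identify the maximizers, but we still obtain the exponent of the optimal deficit.

PROPOSITION 3.6. *Let $N,k,g$ vary so that $N/(k+1)\to\infty$ and $\gamma/\ln N\to\infty$, where $\gamma:=g\sqrt{N/(k+1)}$. Then*

$$N\ln2-\sup_{\mathcal N_g}I_k=e^{-(2+o(1))\gamma}.$$

## 4 Dynamical Properties of Synfire Rings

In this section we consider a ring with $\sigma_i=1$ for all $i$. We write $\gamma=g\sqrt n$, and $m_a(x)$ for the mean of $x$ over $P_a$. Every unit of $P_{a+1}$ has the field $\chi_a\gamma\,m_a(x)$.

### 4.1 Independent Waves

For $a\in\mathbb Z/L\mathbb Z$, call the sequence of restrictions $X(t)|_{P_{a+t}}$, $t\ge0$, a *wave*. Given the initial state, the $L$ waves are independent Markov chains. Apart from the signs $\chi_a$, each has the kernel

$$\frac{\exp\big(\gamma n\,m(x)m(y)\big)}{\big(2\cosh\gamma m(x)\big)^n},\qquad x,y\in\{-1,1\}^n,$$

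where $m$ denotes the mean. This kernel is reversible with respect to $\mu(x)\propto\cosh^n(\gamma m(x))$, a special case of Peretto's formula [19]. Since $\mu(-x)=\mu(x)$, the stationary distribution of the ring is the product $p^*=\mu^{\otimes L}$.

At $L$ consecutive times, a given unit belongs to $L$ different waves. Its states at these times are therefore independent fair signs. Consequently $M=0$, and the deficit of every ring is its kernel entropy, which is the number $\Delta^*$ in (5).

Reversing the sign of one wave at all times preserves all transition probabilities along a path, and also the moduli of all fields. We refer to this as the *wave symmetry*.

### 4.2 Cycles of Synchronous States

Let $S$ be the set of the $2^L$ states that are constant on each pool. The threshold dynamics $f$ permutes $S$ by a signed cyclic shift. All fields on $S$ have modulus $\gamma=\sqrt n\,|w_i|$. So $\mathcal C=S$ gives equality in (6).

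For the original measure, $k=1$, there are two pools. If they excite each other, $S$ splits into two fixed points and one 2-cycle. This is the cycle structure of one of the two-unit examples in [3, Fig. 1], with assemblies in place of units. If one pool is excitatory and the other inhibitory, $S$ is a single 4-cycle, and the pools oscillate a quarter period apart.

### 4.3 Global Determinism and State Entropy

Under the assumptions of Theorem 3.2, the ring spends all but a fraction $e^{-c\gamma}$ of its time in $S$, for an absolute $c>0$. From a state of $S$ it follows $f$ with probability at least $1-Ne^{-2\gamma}$. Its activity thus consists of long repetitive sequences with rare interruptions, as in the simulations of [3].

One feature of those simulations does not persist. There, $H(p)$ remained high while $H(p,K)$ was small. By Theorem 3.5, networks in $\mathcal N_g$ with fixed $g$ and $H(p,K)\le\ln(N+1)$ have $H(p)=O(N/\ln^2N)$, whether or not they are optimal. With bounded synaptic norms, determinism requires redundancy among the units.

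## 5 Discussion

For logistic networks with normalized synapses, and in the range of Theorem 3.2, temporal infomax has a unique solution up to signs and relabelling. The solution is almost deterministic, its units fire in synchronous assemblies, and the assemblies are arranged in a ring. The length of the ring is set by the time span over which single units are required to be unpredictable.

The results concern global maximizers. They do not show that a particular learning rule reaches a ring, and they do not exclude other local maximizers. We have not treated small $\gamma$, pools of size one or two, or other weight norms. Finally, each pool of an optimal ring is active half of the time, whereas cortical synfire activity is thought to be sparse. It would be natural to ask for the maximizers under an additional constraint on firing rates.

## Appendix A: Proofs

### A.1 An Entropy Inequality

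Write $\operatorname{mmse}(U\mid Y):=\mathbb E|U-\mathbb E[U\mid Y]|^2$. We use the following known formulas ([9]; [18, eq. (18) and Theorem 2]). Let $U$ take finitely many values in $\mathbb R^d$, and let $Y_j=\sqrt{s_j}\,U_j+Z_j$ with independent standard normal noise. Let $J(s_1,\dots,s_d)$ be the mutual information of $U$ and $Y$, and let $\Phi$ be the conditional covariance matrix of $U$ given $Y$. Then

$$\partial_jJ=\tfrac12\,\mathbb E\,\Phi_{jj},\qquad\partial_j\partial_lJ=-\tfrac12\,\mathbb E\,\Phi_{jl}^2. \tag{8}$$

These expressions are continuous on $[0,\infty)^d$. The entrywise square of $\Phi$ is positive semidefinite, so $J$ is concave.

In this subsection, $X$ and $X'$ are any two $\Omega$-valued random vectors *with the same distribution*. We put $Y_s:=\sqrt s\,X+Z$, where $Z$ is standard normal in $\mathbb R^N$ and independent of $(X,X')$.

LEMMA A.1. *For all $s>0$, $\operatorname{mmse}(X\mid Y_s)\le\operatorname{mmse}(X'\mid Y_s)$.*

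PROOF. Apply (8) to $U=(X,X')$, with parameter $s-u$ on the coordinates of $X$ and parameter $u$ on those of $X'$. The information is a concave function of $u\in[0,s]$. Its values at the two endpoints agree, because $X$ and $X'$ have the same law. Hence its right derivative at $0$ is non-negative. This derivative is $\frac12\operatorname{mmse}(X'\mid Y_s)-\frac12\operatorname{mmse}(X\mid Y_s)$. □

For a standard normal variable $\zeta$, define

$$\psi(t,u):=\mathbb E\big(1-\tanh(tu+\sqrt t\,\zeta)\big)^2\le4,\qquad\Psi(u):=\frac12\int_0^\infty\psi(t,u)\,dt\quad(u>0).$$

The density of $tu+\sqrt t\,\zeta$ at $y$, integrated over $t>0$, equals $u^{-1}e^{u(y-|y|)}$. Since $\int_0^\infty(1-\tanh y)^2dy=2\ln2-1$, we get

$$\Psi(u)=\frac1{2u}\Big(2\ln2-1+\int_0^\infty(1+\tanh y)^2e^{-2uy}\,dy\Big).$$

At $u=1$ the integrand is $1/\cosh^2y$, so $\Psi(1)=\ln2$. As a product of two Laplace transforms of positive measures, $\Psi$ is itself such a transform. In particular $\Psi'<0$, and $\ln|\Psi'|$ is convex.

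LEMMA A.2. *Let $\ell_i(x)=a_i\cdot x+c_i$ with $|a_i|\le1/\kappa_i$, and put $u_i:=X_i'\,\ell_i(X)$. For all $r,s_0>0$,*

$$H(X)\le\sum_i\frac{\mathbb E[\Psi(u_i);\,u_i\ge r]}{\kappa_i^2}+2s_0\sum_i\mathbb P(u_i<r)+Ne^{-s_0/2}.$$

PROOF. By (8) and Lemma A.1,

$$H(X)\le\frac12\int_0^{s_0}\sum_i\operatorname{mmse}(X_i'\mid Y_s)\,ds+H(X\mid Y_{s_0}).$$

Fix $i$ and put $t=s\kappa_i^2$. With an independent standard normal $\zeta$, form

$$T:=\kappa_i\big(a_i\cdot Y_s+\sqrt s\,c_i\big)+\sqrt{1-\kappa_i^2|a_i|^2}\;\zeta .$$

Then $T=\sqrt t\,\ell_i(X)+\zeta'$, where $\zeta'$ is standard normal and independent of $(X,X')$. The estimator $\tanh(\sqrt t\,T)$ of $X_i'$ has mean square error $\mathbb E\,\psi(t,u_i)$. A randomized estimator cannot beat the conditional mean, so

$$\operatorname{mmse}(X_i'\mid Y_s)\le\mathbb E\,\psi(s\kappa_i^2,u_i).$$

The integral $\frac12\int_0^{s_0}\psi(s\kappa_i^2,u)\,ds$ is at most $\Psi(u)/\kappa_i^2$ if $u\ge r$, and at most $2s_0$ in any case.

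It remains to bound $H(X\mid Y_{s_0})\le\sum_iH(X_i\mid Y_{s_0,i})$. The entropy of a binary distribution $(q,1-q)$ is at most $2\sqrt{q(1-q)}$. Applying this to the posterior, with $\varphi$ the standard normal density, gives

$$H(X_i\mid Y_{s_0,i})\le\int\sqrt{\varphi(y-\sqrt{s_0})\,\varphi(y+\sqrt{s_0})}\,dy=e^{-s_0/2}.\qquad\square$$

PROOF OF THEOREM 3.4. Let $X$ be uniform on $\mathcal C$ and $X'=f(X)$. As $f$ permutes $\mathcal C$, the two laws agree. With $\ell_i=\theta_i/(\kappa_i|w_i|)$ we have $u_i\ge1$, hence $\Psi(u_i)\le\ln2$. Take $r=1$ in Lemma A.2 and let $s_0\to\infty$. □

PROOF OF INEQUALITY (7). For $\vartheta>0$, apply Lemma A.2 to the stationary chain with $\ell_i=\theta_i/\vartheta$, $\kappa_i=\vartheta/g$ and $r=1$. If $u_i<1$, then $|\theta_i(X)|<\vartheta$ or $X_i'\theta_i(X)<0$. By Markov's inequality and (2),

$$\mathbb P(u_i<1)\le\big(h(\vartheta)^{-1}+1\big)\,\mathbb E\,h(\theta_i(X))\le3e^{2\vartheta}\,\mathbb E\,h(\theta_i(X)).$$

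Therefore

$$H(p)\le\frac{Ng^2\ln2}{\vartheta^2}+6s_0e^{2\vartheta}H(p,K)+Ne^{-s_0/2}. \tag{9}$$

Choose $2\vartheta=(1-\delta)\ln(1/\eta)$ and $s_0=2\ln(1/\eta)$. □

The sharpness claimed in Theorem 3.5 is proved at the end of Section A.2.

### A.2 Excursions from the Synchronous States

Unless stated otherwise, the assumptions of Theorem 3.2 hold from now on. We write $A\lesssim B$ if $A\le(N\gamma)^CB$ for an absolute constant $C$. A quantity is *negligible* if its modulus, or norm, is at most $e^{-c\gamma}$ for an absolute $c>0$ once $C_0$ is large enough. The letter $\varepsilon$ denotes negligible quantities, which may differ from place to place.

By (4), for any given $c$ and $C$ we have $(N\gamma)^Ce^{-c\gamma}\le e^{-c\gamma/2}$ if $C_0$ is large. So a negligible quantity remains negligible after multiplication by $(N\gamma)^C$, and also after taking a square root. These operations are used a bounded number of times, and $C_0$ is chosen last.

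Fix a ring $W^*$. By renaming states we may assume $\sigma_i=1$. Let $\theta_i^*$ be its fields, and let $S$, $f$ and $p^*$ be as in Section 4. Put

$$\mathcal H(x):=\sum_ih(\theta_i^*(x)),\qquad\tau:=\min\{t\ge1:X(t)\in S\}.$$

The symbols $\mathbb P_x$ and $\mathbb E_x$ refer to the chain started at $x$.

LEMMA A.3. *For the ring and every $\xi\in S$,*

$$\mathbb E_\xi\big[e^{\tau/4N}(\tau-1)\big]\lesssim e^{-2\gamma},\qquad\mathbb E_\xi\Big[e^{\tau/4N}\sum_{0<t<\tau}\mathcal H(X(t))\Big]\lesssim e^{-8\gamma/3}.$$

PROOF. Let $U(x):=\sum_a(1-m_a(x)^2)$. Conditional independence of the units gives

$$\mathbb E_xU(X(1))=\Big(1-\frac1n\Big)\sum_a\big(1-\tanh^2(\gamma m_a(x))\big).$$

If $|m_a|<1$, then $|m_a|\le1-2/n$. On $[0,1-2/n]$ we have $\tanh(\gamma m)\ge m$. This follows by concavity from $\tanh(\gamma(1-2/n))\ge\tanh(\gamma/3)\ge1-2/n$. Hence

$$\mathbb E_xU(X(1))\le(1-1/n)U(x)+4Le^{-2\gamma}.$$

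For $x\notin S$ we have $U(x)\ge2/n$, so the right side is at most $(1-\frac1{2n})U(x)$. Iteration gives $\mathbb P_x(\tau>t)\le Ne^{-t/2n}$, and therefore

$$\mathbb E_x\big[\tau e^{\tau/4N}\big]\lesssim1,\qquad x\notin S. \tag{10}$$

Starting at $\xi$, we have $X(1)=f(\xi)$, and thus $\tau=1$, except with probability at most $Ne^{-2\gamma}$. With (10) and the Markov property, this proves the first bound.

The state $X(1)$ differs from $f(\xi)$ in two or more units with probability at most $N^2e^{-4\gamma}$. It differs in exactly one unit with probability at most $Ne^{-2\gamma}$. In the latter case all fields at $X(1)$ have modulus at least $\gamma(1-2/n)\ge\gamma/3$. Then $\mathcal H(X(1))\lesssim e^{-2\gamma/3}$, and $X(2)\notin S$ has conditional probability at most $Ne^{-2\gamma/3}$. The second bound follows from $\mathcal H\le N$ and (10), applied at time 1 in the first case and at time 2 in the second. □

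We use the cycle formula for irreducible finite chains, which goes back to Kac [12]. For any network and any function $F$ on $\Omega$, it states that

$$\sum_xp(x)F(x)=\sum_{\xi\in S}p(\xi)\;\mathbb E_\xi\sum_{0\le t<\tau}F(X(t)). \tag{11}$$

Apply it to the ring, with $F$ the indicator of $\Omega\setminus S$ and with $F=\mathcal H$. Lemma A.3 and (2) yield

$$p^*(\Omega\setminus S)\lesssim e^{-2\gamma},\qquad\Delta^*=Nh(\gamma)(1+\varepsilon)\lesssim e^{-2\gamma}. \tag{12}$$

Since $p^*$ is constant on $S$, also $H(p^*)=L\ln2+\varepsilon$. So Corollary 3.3 will follow from Theorem 3.2.

PROOF OF SHARPNESS IN THEOREM 3.5. Fix $g$ and $L$, and let $n\to\infty$. For rings, the estimates just proved give $H(p)/N\sim(\ln2)/n$ and $\ln(1/\eta)\sim2g\sqrt n$. □

PROOF OF PROPOSITION 3.6. Here $\gamma=g\sqrt{N/L}$. Fix $\delta>0$, and suppose that a network in $\mathcal N_g$ has $\Delta\le e^{-2(1+2\delta)\gamma}$. Combine (3) with (9), taking $\vartheta=(1+\delta)\gamma$ and $s_0=\gamma$. This gives $\ln2\le(1+\delta)^{-2}\ln2+o(1)$, which is eventually false.

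Conversely, build a ring with pools of size $n=\lfloor N/L\rfloor$. Give each remaining unit the incoming weights of a unit of $P_1$, zero threshold, and no outgoing weights. At $L$ consecutive times such a unit reads $L$ different waves, so $M=0$ still holds. Its mean entropy equals that of a unit of the ring. By (12), the deficit is $Nh(g\sqrt n)(1+o(1))=e^{-(2+o(1))\gamma}$. □

### A.3 Optimal Networks Are Close to Rings

PROPOSITION A.4. *If $(W,b)\in\mathcal N_g$ has deficit $\Delta\le\Delta^*$, then there is a synfire ring $W^*$ with $L$ pools and norm $g$ such that $W-W^*$ and $b$ are negligible.*

PROOF. *Step 1: The dynamics is almost linear.* Put $r_i:=|\theta_i(X)|/\gamma$ and $u_i:=X_i'\theta_i(X)/\gamma$. By (2) and (12), both

$$\mathbb P(u_i\ne r_i)\le\Delta\qquad\text{and}\qquad\mathbb P(r_i<\tfrac12)\le\Delta/h(\gamma/2)$$

are negligible. Apply Lemma A.2 with $\ell_i=\theta_i/\gamma$, $\kappa_i=\sqrt n$, $r=\frac12$ and $s_0=\gamma$, and bound $H(p)$ from below by (3). After multiplication by $n$ we obtain

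$$\sum_i\mathbb E\big[\ln2-\Psi(r_i);\ r_i\ge\tfrac12\big]\le\varepsilon. \tag{13}$$

On the other hand, $H(p,K)\le\Delta^*=Nh(\gamma)(1+\varepsilon)$ gives

$$\sum_i\mathbb E\Big[\frac{h(\gamma r_i)}{h(\gamma)}-1;\ r_i\ge\tfrac12\Big]\le\varepsilon. \tag{14}$$

We combine these so that the linear terms at $r=1$ cancel. Let

$$\beta:=\frac{\Psi'(1)\,h(\gamma)}{\gamma\,h'(\gamma)},\qquad G(r):=\ln2-\Psi(r)+\beta\Big(\frac{h(\gamma r)}{h(\gamma)}-1\Big).$$

Then $0<\beta\lesssim1$, $G(1)=0$, and

$$G'(r)=|\Psi'(r)|\,\big(1-\Lambda(r)\big),\qquad\Lambda(r):=\frac{\Psi'(1)\,h'(\gamma r)}{\Psi'(r)\,h'(\gamma)},\qquad\Lambda(1)=1.$$

The function $\Psi''/|\Psi'|$ is non-increasing, since $\ln|\Psi'|$ is convex. For large $\gamma$ and all $r\ge\frac12$, therefore,

$$(\ln\Lambda)'(r)=\frac{\Psi''(r)}{|\Psi'(r)|}+\frac1r-2\gamma\tanh(\gamma r)\le-1.$$

So $\Lambda(r)\ge e^{1-r}$ on $[\frac12,1]$, and $\Lambda(r)\le e^{1-r}$ on $[1,\infty)$. It follows that $G(r)\ge c\min\{(r-1)^2,1\}$ for $r\ge\frac12$, with an absolute $c>0$. By (13) and (14), $\mathbb E\min\{(r_i-1)^2,1\}$ is negligible for every $i$.

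In particular $|\theta_i|\le2\gamma$ at some state. Hence $|\theta_i|\le2\gamma+2g\sqrt N$ at all states, that is, $r_i\le2+2\sqrt L$. Consequently

$$\mathbb E(u_i-1)^2=\mathbb E\big(X_i'-\theta_i(X)/\gamma\big)^2$$

is negligible. By (3), $\mathbb EX=\mathbb EX'$ is negligible, and taking means shows that $b$ is negligible. With $A:=W/\gamma$ we have proved

$$\mathbb E|X'-AX|^2\le\varepsilon,\qquad\sum_jA_{ij}^2\le\frac1n,\qquad\sum_{i,j}A_{ij}^2\le L. \tag{15}$$

*Step 2: The activity is almost $L$-dimensional.* Let $\Sigma:=\mathbb EXX^{\mathsf T}=\mathbb EX'X'^{\mathsf T}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. By (15), the operator norm $\delta:=\|A\Sigma A^{\mathsf T}-\Sigma\|$ is negligible.

Horn's inequality [11, Theorem 3.3.4] states that the product of the $d$ largest singular values is submultiplicative. Apply it to $A\Sigma^{1/2}$ with $d=L+1$. The squared singular values of $A$ sum to at most $L$, so the arithmetic-geometric mean inequality gives

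$$\prod_{j=1}^{L+1}\lambda_j(A\Sigma A^{\mathsf T})\le\Big(\frac L{L+1}\Big)^{L+1}\prod_{j=1}^{L+1}\lambda_j .$$

If $\lambda_{L+1}>(L+1)\delta$, then $\lambda_j(A\Sigma A^{\mathsf T})\ge\lambda_j-\delta>\frac L{L+1}\lambda_j$ for all $j\le L+1$, a contradiction. So $\lambda_{L+1}$ is negligible.

Next we use an approximate form of the observation that $L$ suitable coordinates determine a vector in an $L$-dimensional subspace (cf. Odlyzko [16]). Let $B$ be an $N\times L$ matrix of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_L$. Then $\mathbb E|X-BB^{\mathsf T}X|^2\le N\lambda_{L+1}$. Choose rows $j_1,\dots,j_L$ of $B$ whose determinant has maximal modulus. By Cramer's rule, row $i$ is a combination of these rows with a coefficient vector $c_i\in[-1,1]^L$. With $\Xi:=(X_{j_1},\dots,X_{j_L})$ it follows that

$$\mathbb E(X_i-c_i\cdot\Xi)^2\le\varepsilon\qquad\text{for all }i. \tag{16}$$

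*Step 3: The pools.* Write $T\simeq T'$ if $\mathbb P(T\ne T')$ is negligible. By (16), $X_i\simeq\operatorname{sgn}(c_i\cdot\Xi)$, so $H(X\mid\Xi)$ is negligible by Fano's inequality [4]. Then (3) gives $H(\Xi)\ge L\ln2-\varepsilon$. By Pinsker's inequality, the law of $\Xi$ has negligible $\ell^1$-distance from the uniform law on $\{-1,1\}^L$.

We need an elementary form of the theorem of Friedgut, Kalai and Naor [6].

> If $T$ takes values $\pm1$, $|c|\lesssim1$, and $\mathbb E(T-c\cdot\Xi)^2$ is negligible, then $T\simeq\Xi_a$ or $T\simeq-\Xi_a$ for some $a$.

Indeed, the function $((c\cdot\Xi)^2-1)^2=(c\cdot\Xi-T)^2(c\cdot\Xi+T)^2$ is $\lesssim1$ and has negligible mean. Its mean under the uniform law is therefore negligible too. That mean equals

$$(|c|^2-1)^2+4\sum_{a<a'}c_a^2c_{a'}^2 .$$

Thus $\sum_ac_a^2$ and $\sum_ac_a^4$ both equal $1+\varepsilon$, and $\max_ac_a^2\ge1-\varepsilon$. So $c$ is within negligible distance of a signed unit coordinate vector, which proves the claim.

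Applied to (16), the claim gives $X_i\simeq\sigma_i\Xi_{a(i)}$ with signs $\sigma_i$. Define $P_a:=\{i:a(i)=a\}$.

By (15) and (16), the claim also applies to the coordinates of $\Xi':=(X'_{j_1},\dots,X'_{j_L})$. Thus $\Xi'_a\simeq\pm\Xi_{\pi(a)}$ for a map $\pi$ and fixed signs. Since $\Xi'$ is almost uniform, $\pi$ is a permutation. If $\pi$ had a cycle of length $l\le k$ through $a$, stationarity would give $X_{j_a}(l)\simeq\pm X_{j_a}(0)$ with a fixed sign. This contradicts the first bound in (3). So $\pi$ is a single cycle of length $L$. After relabelling the pools by $\mathbb Z/L\mathbb Z$, we have $\Xi'_{a+1}\simeq\chi_a\Xi_a$ with signs $\chi_a$.

*Step 4: The weights.* For $i\in P_{a+1}$, stationarity gives $X_i'\simeq\sigma_i\Xi'_{a+1}\simeq\sigma_i\chi_a\Xi_a$. Multiply the $i$-th coordinate of $X'-AX$ by $\sigma_i\chi_a\Xi_a$ and take expectations. By (15) and the almost uniform law of $\Xi$,

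$$\sum_{j\in P_a}\chi_a\sigma_i\sigma_jA_{ij}=1+\varepsilon. \tag{17}$$

Every pool is non-empty, since $j_a\in P_a$. So the Cauchy-Schwarz inequality gives $|P_a|/n\ge1-\varepsilon$ for every $a$. As $|P_a|$ is an integer, $|P_a|\ge n$. The sizes sum to $Ln$, so they all equal $n$.

Let $W^*$ be the ring with these pools and signs. Equation (17) says that $w_i\cdot w_i^*=g^2(1+\varepsilon)$. Since $g\le\gamma$, the quantity $|w_i-w_i^*|^2\le2g^2-2w_i\cdot w_i^*$ is negligible. □

### A.4 Rings Are Strict Local Maximizers

A ring can have several cycles between which it switches very rarely. We therefore avoid expanding the stationary distribution in the weights. Instead we treat its values on $S$ as unknowns and control them by the term $M$ of the deficit.

PROPOSITION A.5. *Let $W^*$ be a synfire ring with $L$ pools and norm $g$. Let $(W,b)\in\mathcal N_g$, and let $\|v\|$ be the Euclidean norm of $v:=(W-W^*,b)$. If $\|v\|\le1/(48N^2)$, then*

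$$\Delta\ \ge\ \Delta^*+\tfrac18e^{-2\gamma}\|v\|^2 .$$

PROOF. We may assume $\sigma_i=1$. Put $v_i:=w_i-w_i^*$ and $z_i(x):=v_i\cdot x+b_i$, so that the perturbed fields are $\theta_i^*+z_i$. Denote the perturbed kernel and stationary law by $K_v$ and $p_v$, and put $\mathcal H_v(x):=\sum_ih(\theta_i^*(x)+z_i(x))$.

*Step 1: Complex perturbations.* Let $v$ range over the complex ball $\|v\|\le\rho:=1/(24N^2)$. Then $\sum_i|z_i(x)|\le2N\|v\|\le1/(12N)$. For real $\theta$ and complex $|z|\le\frac1{10}$,

$$\left|\frac{1+e^{-2(\theta+z)}}{1+e^{-2\theta}}\right|\ge1-|e^{-2z}-1|\ge e^{-3|z|}.$$

Hence

$$|K_v(y\mid x)|\le e^{1/4N}K_0(y\mid x). \tag{18}$$

The function $h$ is even and holomorphic in the strip $|\operatorname{Im}\theta|<\pi/2$. For $\theta\ge0$, the number $\omega=e^{-2(\theta+z)}$ has positive real part. The second formula for $h$ in Section 2.1 then gives $|h(\theta+z)|\le(1+2|\theta+z|)|\omega|$. With (2) and $|\theta_i^*|\le\gamma$, we get $|\mathcal H_v(x)|\lesssim\mathcal H(x)$.

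Let $\mathbb E_\xi^v$ denote summation over paths from $\xi\in S$ up to time $\tau$, weighted by products of $K_v$. Define

$$R_\xi(v):=\mathbb E_\xi^v\sum_{0<t<\tau}\big(\mathcal H_v(X(t))-\Delta^*\big),\qquad F_\xi(v):=\mathcal H_v(\xi)-\Delta^*+R_\xi(v).$$

Let $T_v(x)$ be the law of $(X_1(0),\dots,X_1(k))$ under $K_v$, started at $x$. For complex $v$ it is a complex measure of total mass 1, and $\|T_v(x)\|_1\le2$ by (18). Let $D_\xi$ be the point mass at the word that unit 1 produces along the $f$-orbit of $\xi$. This word lists the values of all pools up to fixed signs, so different $\xi$ give different words. By (18), the total variation of $T_v(\xi)$ on all other words is at most $2kNe^{-2\gamma}$. Thus $\|T_v(\xi)-D_\xi\|_1\lesssim e^{-2\gamma}$. Define

$$Q_\xi(v):=T_v(\xi)-D_\xi+\mathbb E_\xi^v\sum_{0<t<\tau}T_v(X(t)).$$

By (18), Lemma A.3 and (12), the series defining these functions converge uniformly on the ball. The functions are holomorphic and satisfy

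$$|R_\xi|\lesssim e^{-8\gamma/3},\qquad|F_\xi|\lesssim e^{-2\gamma},\qquad\|Q_\xi\|_1\lesssim e^{-2\gamma}. \tag{19}$$

We shall apply Cauchy's estimates along complex lines through $0$. If a holomorphic function is bounded in norm by $\Theta$ on the ball, its derivative at $0$ has norm at most $\Theta/\rho$. For $\|v\|\le\rho/2$, it differs from its value at $0$ by at most $2\Theta\|v\|/\rho$, and from its linearization by at most $2\Theta\|v\|^2/\rho^2$.

From now on, $v$ is the real perturbation in the statement.

*Step 2: The stationary law on $S$.* Put $\alpha_\xi:=p_v(\xi)-p^*(\xi)$. By (11), the word law of unit 1 is $\sum_\xi p_v(\xi)(D_\xi+Q_\xi(v))$. For $v=0$ it is uniform. Therefore

$$q_1-\mathrm{uniform}=\sum_\xi\alpha_\xi D_\xi+\sum_\xi\alpha_\xi Q_\xi(v)+\sum_\xi p^*(\xi)\big(Q_\xi(v)-Q_\xi(0)\big).$$

The first sum has norm $\|\alpha\|_1$, and the second has norm at most $\frac12\|\alpha\|_1$. By (3), (19) and Cauchy's estimate,

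$$\|\alpha\|_1\lesssim\sqrt M+e^{-2\gamma}\|v\|. \tag{20}$$

*Step 3: The kernel entropy.* Again by (11),

$$H(p_v,K_v)-\Delta^*=\sum_\xi p_v(\xi)F_\xi(v). \tag{21}$$

By the wave symmetry, $F_\xi(0)$ does not depend on $\xi$. So (21) at $v=0$ shows that $F_\xi(0)=0$, and (19) gives

$$|F_\xi(v)|\lesssim e^{-2\gamma}\|v\|. \tag{22}$$

Let a bar denote the average over $\xi\in S$. We claim that

$$\bar F(v)\ge\tfrac12e^{-2\gamma}\|v\|^2. \tag{23}$$

Consider first $\bar R$. Its derivative at $0$ in the direction $v$ is the expectation, for the ring started uniformly in $S$, of

$$\sum_{0\le t<\tau}\sum_i\phi_{i,t}\,z_i(X(t)),$$

where

$$\phi_{i,t}:=1_{\{t>0\}}\,h'\big(\theta_i^*(X(t))\big)+\Big(X_i(t+1)-\tanh\theta_i^*(X(t))\Big)\sum_{0<t'<\tau}\big(\mathcal H(X(t'))-\Delta^*\big).$$

Fix $t$ and $i\in P_{a+1}$, and reverse the wave that occupies $P_a$ at time $t$. This preserves the law of the path, the time $\tau$ and the last sum. It changes the sign of $\phi_{i,t}$, and it fixes $X_j(t)$ for $j\notin P_a$. So the coefficients of $b_i$ and of $v_{ij}$, $j\notin P_a$, vanish in the derivative. By permuting the units of $P_a$, which does not contain $i$, we see that the coefficients of $v_{ij}$, $j\in P_a$, are all equal.

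The derivative thus has the form $\sum_id_i\,w_i^*\cdot v_i$. From (19), Cauchy's estimates and $1/g\lesssim1$, we obtain

$$|d_i|\lesssim e^{-8\gamma/3},\qquad\Big|\bar R(v)-\bar R(0)-\sum_id_i\,w_i^*\cdot v_i\Big|\lesssim e^{-8\gamma/3}\|v\|^2. \tag{24}$$

Next, with $y_i(\xi):=f(\xi)_i\,z_i(\xi)$, we have

$$\mathcal H_v(\xi)-\mathcal H(\xi)=\sum_i\big(h(\gamma+y_i)-h(\gamma)\big)\ge\sum_i\big(h'(\gamma)\,y_i+e^{-2\gamma}y_i^2\big).$$

Here we used that $h''(\theta)=(2\theta\tanh\theta-1)/\cosh^2\theta\ge2e^{-2\gamma}$ for $|\theta-\gamma|\le\frac1{10}$. Averaging over $\xi$ gives

$$\overline{y_i}=\frac{\sqrt n}g\,w_i^*\cdot v_i,\qquad\overline{y_i^2}=\overline{z_i^2}\ge b_i^2 .$$

Moreover $h'(\gamma)\sqrt n/g=-n/\cosh^2\gamma\le-3e^{-2\gamma}$. After adding $d_i$, the total coefficient of $w_i^*\cdot v_i$ is at most $-2e^{-2\gamma}$. The constraint $|w_i^*+v_i|\le g=|w_i^*|$ implies $w_i^*\cdot v_i\le-\frac12|v_i|^2$. With (24) we conclude that

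$$\bar F(v)\ge e^{-2\gamma}\sum_i\big(|v_i|^2+b_i^2\big)-\varepsilon\,e^{-2\gamma}\|v\|^2,$$

which proves (23).

*Step 4: Conclusion.* The law $p^*$ is constant on $S$, and $p^*(S)\ge\frac12$. By (20)–(23), there is $\Gamma\lesssim1$ such that

$$\begin{aligned}\Delta-\Delta^*&=M+p^*(S)\,\bar F(v)+\sum_\xi\alpha_\xi F_\xi(v)\\&\ge M+\tfrac14e^{-2\gamma}\|v\|^2-\Gamma e^{-2\gamma}\|v\|\big(\sqrt M+e^{-2\gamma}\|v\|\big).\end{aligned}$$

Now use $\Gamma e^{-2\gamma}\|v\|\sqrt M\le M+\frac14\Gamma^2e^{-4\gamma}\|v\|^2$. Since $(\Gamma^2+\Gamma)e^{-2\gamma}$ is negligible, the proposition follows. □

PROOF OF THEOREM 3.2. By Section 4.1, every ring with $L$ pools and norm $g$ has deficit $\Delta^*$. Let $(W,b)\in\mathcal N_g$ have $\Delta\le\Delta^*$. By Proposition A.4, its distance $\|v\|$ from some such ring is negligible, hence at most $1/(48N^2)$. Proposition A.5 then forces $v=0$. So every other network in $\mathcal N_g$ has $\Delta>\Delta^*$. □
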